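# Low-Depth Pseudorandom Functions from Noisy Learning via Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (FOCS'23) proved that many average-case learning tasks are equivalent for general circuits, and asked for similar equivalences in restricted classes such as $\mathsf{NC}^1$. One obstacle is label noise, which their reduction removes by a sequential construction. We show that label noise can be removed in constant depth.

For random classification noise, a single threshold gate suffices. If learning parity with noise (LPN) is hard at some noise rate at most $1/2-1/\mathrm{poly}(n)$, for example at a constant rate, then a weighted threshold of parities is a weak pseudorandom function. By a theorem of Ding, Jain, and Komargodski, pseudorandom functions then exist in $\mathsf{NC}^1$. Previous $\mathsf{NC}^1$ constructions from LPN needed inverse-polynomial noise or a structured variant of the assumption. We also show that LPN is equivalent to a noiseless problem: it is solvable in time $\mathrm{poly}(n,1/\gamma)$ at noise rate $(1-\gamma)/2$ if and only if sparse polynomial threshold functions are weakly learnable in polynomial time from uniform examples.

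We then treat noise that depends on the example and the target. Consider average-case learning problems in which examples are independent of the target, and in which both samplers and the label probabilities are computable in $\mathsf{NC}^1$. For these problems, strong agnostic learning from random examples is equivalent to weak noiseless learning with membership queries under the uniform distribution. Both are equivalent to the non-existence of infinitely-often pseudorandom functions in $\mathsf{NC}^1$.

## 1 Introduction

Learning models differ in whether labels are noisy, whether queries are allowed, how examples are distributed, and how accurate the learner must be. Hirahara and Nanashima [HN23], extending Blum, Furst, Kearns, and Lipton [BFKL93], showed that these differences disappear on average for general circuits. Strong agnostic learning is possible exactly when weak learning with membership queries is possible, because each is equivalent to the non-existence of one-way functions.

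The learning algorithms that we actually have are for shallow circuits. For this reason, [HN23, Section 4.3] asks for such reductions within classes such as $\mathsf{NC}^1$. Their proof does not give them. It passes from a one-way function to a pseudorandom function (PRF) through [HILL99; GGM86], and this step does not preserve depth.

Part of the problem was recently solved by Ding, Jain, and Komargodski [DJK26]. They showed that a weak PRF in $\mathsf{NC}^1$, which is secure on random inputs, yields a PRF in $\mathsf{NC}^1$. This handles membership queries. It does not handle noise, since a weak PRF must be deterministic.

*Can a hard noisy learning problem be made noiseless without increasing its depth by more than a constant factor?*

The question is already difficult for the best-known noisy problem, learning parity with noise (LPN). For learning with errors, noise can be replaced by rounding [BPR12], but a single bit cannot be rounded. PRFs in $\mathsf{NC}^1$ are known from LPN with noise rate $n^{-\Omega(1)}$ [DJK25; DJK26]. Lower noise means a stronger assumption. To our knowledge, no such construction was known from standard LPN with a constant noise rate.

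## 2 Our Results

We answer the question positively when examples are independent of the target and the label probabilities can be computed in low depth.

### 2.1 One Threshold Gate Removes Classification Noise

Let $c_k(x)\in\{\pm1\}$ be a keyed family of concepts. A noisy label of *bias* $\gamma$ equals $c_k(x)$ with probability $(1+\gamma)/2$. For a parameter $\lambda$, put $B=\lceil 32\lambda/\gamma^2\rceil$, draw independent keys $k_{t,j}$, and define

$$F(x)=\operatorname{sgn}\Big(\sum_{t=1}^{\lambda}2^t\sum_{j=1}^{B}c_{k_{t,j}}(x)\Big).\tag{1}$$

**Theorem 2.1** (informal; see Theorem 7.2). *Suppose that keys are efficiently samplable, examples are independent of the key, and $\gamma\ge1/\mathrm{poly}(n)$. If noisy labels of $c_k$ with bias $\gamma$ are pseudorandom given the examples, then so are the noiseless labels of $F$ with $\lambda=n$.*

The reduction keeps the example distribution and the number of samples. It loses a polynomial factor in advantage and an exponentially small additive term. Taking $c_k$ to be a parity gives the following.

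**Corollary 2.2.** *Assume that decisional LPN is hard for polynomial time at noise rate $(1-\gamma)/2$, for some efficiently computable $\gamma(n)\ge1/\mathrm{poly}(n)$. Then:*

1. *There is a weak PRF that is a weighted threshold of parities. For each key, it is computable by a polynomial-size threshold circuit of depth two, with large weights at the top gate.*
2. *There is a PRF in $\mathsf{NC}^1$.*
3. *If $\gamma\ge1/\mathrm{polylog}(n)$, there is a weak PRF in $\mathsf{AC}^0[2]$.*

Item 1 has a converse. A *$T$-sparse polynomial threshold function* is the sign of a nonzero real linear combination of at most $T$ parities.

**Theorem 2.3.** *The following are equivalent.*

1. *Parities on $n$ bits can be recovered from uniform examples with noisy labels of a given bias $\gamma$ in time $\mathrm{poly}(n,1/\gamma)$.*
2. *Every $T$-sparse polynomial threshold function on $n$ bits can be learned from uniform noiseless examples in time $\mathrm{poly}(n,T)$, with expected agreement $1/2+1/\mathrm{poly}(n,T)$.*

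The new direction is from Item 2 to Item 1.

### 2.2 Robustness of Average-Case Learning in $\mathsf{NC}^1$

In a general learning problem, a target $k$ and examples $x$ are drawn independently. The label of $x$ is a random sign with mean $p(k,x)$, as in the probabilistic concepts of Kearns and Schapire [KS94]. The noise may depend on both $k$ and $x$, and the labels may be partly predictable. We say that the problem is *in $\mathsf{NC}^1$* if the two samplers and $p$ are computable in $\mathsf{NC}^1$. The learner knows the problem but not $k$.

**Theorem 2.4** (see Section 6 for definitions). *The following are equivalent.*

1. *There is no infinitely-often PRF in $\mathsf{NC}^1$.*
2. **(Learning label probabilities.)** *Every problem in $\mathsf{NC}^1$ is learnable on average in squared loss.*
3. **(Agnostic learning.)** *Every problem in $\mathsf{NC}^1$ is agnostically learnable on average, against the class of all functions.*
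4. **(Weak learning with queries.)** *Every noiseless problem in $\mathsf{NC}^1$ with uniform examples is weakly learnable on average with membership queries.*

The step that removes noise has constant depth. Without membership queries, we therefore also obtain an equivalence for $\mathsf{TC}^0$.

**Theorem 2.5.** *For problems in $\mathsf{TC}^0$ with uniform examples, the following are equivalent.*

1. *There is no infinitely-often weak PRF in $\mathsf{TC}^0$.*
2. *All such problems are learnable on average in squared loss.*
3. *All such problems are agnostically learnable on average.*
4. *All noiseless such problems are weakly learnable on average from random examples.*

## 3 Proof Techniques

Both constructions use many independent keys. The reduction chooses all keys but one, so it knows the exact values of the other concepts. It needs to simulate only one small step of a random walk from a noisy label.

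### 3.1 Using Concepts as Noise

Let $Z$ be a sum of $B$ uniform signs. The number $Z+2c$ reveals so little about a sign $c$ that it can be simulated from one noisy copy of $c$. Hence, if noisy labels are pseudorandom, then $Z+2c_k(x)$ is indistinguishable from $Z+2U$ for a uniform sign $U$.

This replacement leaves $Z$ in place, so we can repeat it for $B$ independent concepts. These concepts now act as a new copy of $Z$ at twice the scale, which hides $B$ concepts of weight $4$, and so on. After $\lambda$ levels, the original noise is exponentially small compared with the sum. It almost never affects the sign, and deleting it gives (1).

### 3.2 General Noise

The argument above uses that $p(k,x)$ takes only two values. For general $p$ we use a different observation. If $\alpha$ and $\beta$ are known and $|\alpha|+|\beta|\le1$, then a label $b$ of mean $p$ yields a label of mean $\alpha+\beta p$: draw one with mean $\alpha+\beta b$. The construction has three stages.

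*A walk around the origin of the complex plane.* The product $\prod_j(1+\mathrm i\theta p_j)$ is affine in each $p_j$, and its modulus is sharply concentrated. If the $p_j$ are replaced by predictions with a smaller second moment, the modulus shrinks exponentially. After normalization, the product therefore has constant size for the true values and is almost zero for imperfect predictions. A distinguisher that sees the difference can be used to improve the predictions.

*A stopped walk.* We add independent copies in small steps until the sum is close to $\pm1$. This lowers the noise rate to an inverse polynomial.

*Rounding.* The remaining noise is generated from further copies, recursively, as in [Kim20; DJK25]. The recursion has superconstant depth, but only a few of its nodes are affected by noise. We guess these nodes and verify the guess in constant depth.

## 4 Discussion

### 4.1 Limitations

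Theorem 2.4 is not the whole of [HN23, Theorem 2.4] for $\mathsf{NC}^1$. It has PRFs in place of one-way functions. It does not cover distribution learning or example distributions that depend on the target.

It also requires $p$ to be computable, rather than the labeled examples merely samplable. Dropping this requirement would give infinitely-often PRFs in $\mathsf{NC}^1$ from any pseudorandom generator in $\mathsf{NC}^1$, because telling its outputs from random strings is a hard agnostic learning problem. That implication is open; see [ADV26] for related black-box lower bounds.

The threshold of parities in Corollary 2.2 is only a weak PRF. It has a large Fourier coefficient, which membership queries can find.

### 4.2 Future Research Directions

Does constant-noise LPN give a PRF in $\mathsf{TC}^0$ that is secure against membership queries? Can the weights in (1) be made polynomial? Does Theorem 2.4 hold for $\mathsf{AC}^0[p]$?

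## 5 Related Work

Naor and Reingold [NR99] built parallel PRFs from synthesizers, and synthesizers from hard noiseless learning problems. Yu and Steinberger [YS16] obtained PRFs of slightly superlogarithmic depth from LPN. Boyle et al. [BCG+20] gave low-depth weak PRFs from variable-density LPN.

The closest works are [DJK25], which constructs weak PRFs in $\mathsf{NC}^1$ from LPN with inverse-polynomial noise, and [DJK26], which upgrades them to PRFs. Our third stage adapts the recursion of [DJK25], which is related to Kim's chaining [Kim20]. Qian [Qia26] studies pseudorandomness in $\mathsf{TC}^0$ from lattice assumptions. Hardness of learning depth-two networks was known from lattice assumptions for specially chosen distributions [KS09], and from local generators for the uniform distribution [DV21].

Lemma 7.1 is an instance of two ideas from differential privacy. Binomial noise is private [DKM+06], and a private mechanism on one bit can be simulated from randomized response [KOV15]. Section 8.3 improves a predictor by means of a distinguisher, as in [TTV09; VZ13; DKR+21], and uses Yao's hybrid argument [Yao82].

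**Organization of this Paper.** Section 6 gives definitions. Section 7 proves the results of Section 2.1. Section 8 removes general noise, and Section 9 proves Theorems 2.4 and 2.5.

## 6 Preliminaries

We set $\operatorname{sgn}(0)=1$ and write $\operatorname{clip}(t)$ for the point of $[-1,1]$ nearest to $t$. A *label with mean $t$* equals $1$ with probability $(1+t)/2$ and $-1$ otherwise. Algorithms may toss coins of rational bias; fair coins simulate these with exponentially small error.

Circuit families are polynomial-time uniform. Comparison, iterated addition, and iterated multiplication of integers and of univariate integer polynomials are in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ [HAB02]. Reducing modulo $X^2+1$ gives iterated multiplication of complex numbers with dyadic coordinates.

**Definition 6.1** (Learning problem). A *learning problem* $\Pi=(\mathcal G,\mathcal D,p)$ consists, for each $n$, of a distribution $\mathcal G$ on keys, a distribution $\mathcal D$ on examples, and a dyadic-valued function $p(k,x)\in[-1,1]$. The samplers and $p$ run in time $\mathrm{poly}(n)$. The problem is *in a class* if all three are computable in that class. It is *noiseless* if $p$ takes values in $\{\pm1\}$.

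A *sample of $k$* is a pair $(x,b)$, where $x\sim\mathcal D$ and $b$ is a label with mean $p(k,x)$. The *real* experiment draws $k\sim\mathcal G$ and outputs $m$ independent samples of $k$. The *null* experiment outputs $m$ independent examples with independent uniform labels. The *advantage* of a test against $\Pi$ is its acceptance probability in the real experiment minus that in the null experiment.

Decisional LPN asserts that polynomial-time tests have negligible advantage when $k,x\in\{0,1\}^n$ are uniform and $p(k,x)=\gamma\chi_k(x)$, where $\chi_k(x)=(-1)^{\langle k,x\rangle}$.

**Definition 6.2** (Learning on average). Consider a learner that receives samples of $k\sim\mathcal G$ and runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. For all large $n$ and all $\epsilon,\delta$, it must succeed with probability $1-\delta$ over $k$, the samples, and its coins.

- For *learning in squared loss*, it outputs $q$ with $\mathbb E_x(p(k,x)-q(x))^2\le\epsilon$.
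- For *agnostic learning*, it outputs $h$ with $\Pr[h(x)\ne b]\le\min_f\Pr[f(x)\ne b]+\epsilon$, where $f$ ranges over all functions.

A noiseless problem is *weakly learnable on average* if a polynomial-time learner outputs $h$ with $\Pr[h(x)=p(k,x)]\ge1/2+1/\mathrm{poly}(n)$ for all large $n$. This probability is over $k$, the learning process, and $x$.

A *weak PRF* is a noiseless problem with uniform keys and examples against which every polynomial-time test has negligible advantage. A *PRF* is a keyed Boolean function on $n$-bit inputs that is indistinguishable from a random function under adaptive queries. In the *infinitely-often* versions we require only that, for each adversary and each $c$, the absolute advantage is below $n^{-c}$ for infinitely many $n$.

## 7 Eliminating Random Classification Noise

Fix a rational $\gamma\in(0,1]$ and an integer $\lambda\ge1$. Let $B=\lceil32\lambda/\gamma^2\rceil$ and $T=\lambda B$.

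### 7.1 Simulating One Step

**Lemma 7.1.** *Let $Z$ be a sum of $B$ uniform signs. There is a polynomial-time randomized map $K$ from signs to integers with the following property. For each $c\in\{\pm1\}$, if $b$ has mean $\gamma c$, then $K(b)$ is within statistical distance $2^{-\lambda}$ of $Z+2c$. If $b$ is uniform, then $K(b)$ is within $2^{-\lambda}$ of $Z+2U$, where $U$ is an independent uniform sign.*

*Proof.* Let $\mu_c$ be the law of $Z+2c$, and let $\mu=(\mu_1+\mu_{-1})/2$. On the support of $\mu$, write $\mu_c(z)=\mu(z)(1+c\varphi(z))$. For $z=2j-B$ we have $\mu_c(z)=2^{-B}\binom{B}{j-c}$, and hence

$$\varphi(z)=\frac{j(j+1)-(B-j)(B-j+1)}{j(j+1)+(B-j)(B-j+1)}=\frac{2z(B+1)}{B^2+2B+z^2}.$$

Thus $\mu$ is even, $\varphi$ is odd, and $|\varphi(z)|\le2|z|/B$. Let $\psi(z)=\varphi(z)$ if $|\varphi(z)|\le\gamma$, and let $\psi(z)=0$ otherwise.

On input $b$, the map $K$ draws $z\sim\mu$. It outputs $z$ with probability $(1+b\psi(z)/\gamma)/2$, and $-z$ otherwise. By symmetry, $K(b)$ has law $\mu\cdot(1+b\psi/\gamma)$. If $b$ has mean $\gamma c$, the output law is therefore $\mu\cdot(1+c\psi)$. Its distance from $\mu_c$ is at most

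$$\tfrac12\Pr_{z\sim\mu}\big[|z|>\gamma B/2\big]\le\tfrac12\Pr\big[|Z|>\gamma B/4\big]\le e^{-\gamma^2B/32}\le2^{-\lambda}.$$

Here we used $\gamma B\ge8$ and Hoeffding's inequality. Averaging over $c$ gives the last claim. $\square$

### 7.2 The Reduction

**Theorem 7.2.** *Let $(\mathcal G,\mathcal D,c)$ be a noiseless problem, and define $F$ by (1) with $T$ independent keys from $\mathcal G$. Suppose that a test $D$ has advantage $\alpha$ against $(\mathcal G^T,\mathcal D,F)$ with $m$ samples. Then there is a test with advantage at least*

$$\alpha/T-3m2^{-\lambda}$$

*against $(\mathcal G,\mathcal D,\gamma c)$ with $m$ samples. It runs in polynomial time and calls $D$ at most once.*

*Proof.* Order the $T$ pairs $(t,j)$ lexicographically. For $0\le s\le T$, define an experiment $H_s$ as follows. Draw all keys and $m$ examples. With each example $x$, output the integer

$$Y=\sum_{t=0}^{\lambda}2^t\sum_{j=1}^{B}a_{t,j}.$$

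If $t=0$, or if $(t,j)$ is among the first $s$ pairs, then $a_{t,j}$ is a uniform sign drawn afresh for this example. Otherwise $a_{t,j}=c_{k_{t,j}}(x)$.

Let $D'$ accept if some example has $|Y|\le B$. Otherwise it runs $D$ on the examples with labels $\operatorname{sgn}(Y)$.

In $H_0$, the block $t=0$ contributes at most $B$ in absolute value. So $|Y|>B$ implies $\operatorname{sgn}(Y)=F(x)$. Hence $D'$ accepts $H_0$ at least as often as $D$ accepts the real experiment.

In $H_T$, the integers are symmetric and independent of each other and of the examples. Fix all signs of one integer except $a_{1,1},\dots,a_{\lambda,1}$. Then $Y$ is uniform on $2^\lambda$ values spaced at least $4$ apart, so $\Pr[|Y|\le B]\le B2^{-\lambda}$. Outside this event its sign is uniform. It follows that

$$\Pr[D'(H_0)=1]-\Pr[D'(H_T)=1]\ge\alpha-mB2^{-\lambda}.\tag{2}$$

The new test chooses $s\in[T]$ uniformly. Let $(t,j)$ be the $s$-th pair. In both $H_{s-1}$ and $H_s$, block $t-1$ consists of fresh uniform signs. This block and the term $(t,j)$ together contribute $2^{t-1}(Z+2a_{t,j})$.

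For each given sample $(x,b)$, the test replaces this contribution by $2^{t-1}K(b)$. It computes all other terms itself, using fresh signs and keys that it draws once. It then runs $D'$.

By Lemma 7.1, real samples give an experiment within $m2^{-\lambda}$ of $H_{s-1}$. Null samples give one within $m2^{-\lambda}$ of $H_s$. Averaging over $s$ and using (2) and $B\le T$ proves the bound. $\square$

### 7.3 Consequences for LPN

*Proof of Corollary 2.2.* Apply Theorem 7.2 to $c_k=\chi_k$ with $\lambda=n$. Then $T=\mathrm{poly}(n)$, so $F$ is a weak PRF. A parity is an integer linear combination of a constant and at most $n$ threshold gates on its variables. This proves Item 1.

As a function of both key and input, $F$ is in $\mathsf{TC}^0$. Weak PRFs in $\mathsf{NC}^1$ imply PRFs in $\mathsf{NC}^1$ [DJK26, Theorem 1.1], which proves Item 2.

For Item 3, take $\lambda=\lceil\log^2n\rceil$. The term $3m2^{-\lambda}$ is still negligible. The top gate now adds polylogarithmically many numbers of polylogarithmic length, which can be done in $\mathsf{AC}^0$. $\square$

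*Proof of Theorem 2.3.* (2 ⇒ 1) With $c_k=\chi_k$, the function $F$ is a $T$-sparse polynomial threshold function. Run the learner and accept if it correctly predicts one further sample. This test uses $\mathrm{poly}(n,T)$ samples and has advantage $1/\mathrm{poly}(n,T)$. Choose $\lambda=\lceil C\log(2n/\gamma)\rceil$ for a large constant $C$. Theorem 7.2 then gives a test against LPN with advantage $1/\mathrm{poly}(n,1/\gamma)$.

The standard reduction from search to decision finishes the proof. Multiplying a batch of labels by $\chi_s(x)$, for a random $s$, makes the key uniform. Before doing so, replace the $j$-th bit of every example by a fresh bit. The batch is real if $k_j=0$ and null if $k_j=1$. Repetition determines $k_j$.

(1 ⇒ 2) We use the following result of Feldman, Gopalan, Khot, and Ponnuswami [FGKP09]. Under Item 1, given uniform examples of any Boolean function with a Fourier coefficient of magnitude at least $\theta$, one can find a coefficient of magnitude at least $\theta/2$ with high probability in time $\mathrm{poly}(n,1/\theta)$. It does not matter that the algorithm in Item 1 is told the bias, since one can try all values on a fine grid and test the answers.

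Let $f=\operatorname{sgn}(P)$, where $P=\sum_jw_j\chi_{k_j}$ has at most $T$ distinct parities. As in [Bru90],

$$\sum_jw_j\hat f(k_j)=\mathbb E|P|\ge\max_j|w_j|.$$

So some Fourier coefficient of $f$ has magnitude at least $1/T$. Find one of magnitude at least $1/(2T)$, estimate its sign, and output the corresponding signed parity. $\square$

## 8 Eliminating General Noise

The *loss* of a learner is $\mathbb E(p(k,x)-q(x))^2$. The expectation is over the key, the hypothesis $q$ that the learner produces from samples of that key, and a fresh example.

**Theorem 8.1.** *Let $\Pi=(\mathcal G,\mathcal D,p)$ be a learning problem. For every $n$ and every power of two $N\ge\max\{n,16\}$, there is a noiseless problem $\Pi^*$ with the following properties.*

1. *A key consists of $\mathrm{poly}(N)$ independent keys $k_j\sim\mathcal G$. An example consists of equally many independent $x_j\sim\mathcal D$ and some uniform bits. The label is computed from these bits and the numbers $p(k_j,x_j)$ by a uniform threshold circuit of constant depth and size $\mathrm{poly}(N)$.*
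2. *For every constant $c$, there is a $\mathrm{poly}(N)$-time learner such that the following holds for all large $N$. Given oracle access to a test with absolute advantage at least $N^{-c}$ against $\Pi^*$ on $m\le N^c$ samples, the learner has loss at most $2/N$ on $\Pi$.*

In this section, *negligible* means $N^{-\omega(1)}$. Independent *copies* of a problem have independent keys and independent examples. The *value* of a copy is the mean of its label.

### 8.1 The Construction

**The problem $\Pi_1$.** Put $\theta=N^{-2}$ and $T=N^7$. For $t\in[-1,1]^T$, let

$$Z(t)=\prod_{j=1}^T(1+\mathrm i\theta t_j).$$

Take $2T$ copies of $\Pi$, with values $p_1,\dots,p_{2T}$, and include a uniform $\omega\in\{\pm1,\pm\mathrm i\}$ in the example. Let $R$ be the least power of two with $R\ge4|Z(p_{T+1},\dots,p_{2T})|$. The value of $\Pi_1$ is

$$P_1=\operatorname{clip}\big(\operatorname{Re}(\omega Z(p_1,\dots,p_T))/R\big).$$

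Let $w(t)=\frac12\ln(1+\theta^2t^2)\in[0,\theta^2/2]$, so that $\ln|Z(t)|=\sum_jw(t_j)$. We have $T\theta^4=1/N$. For independent $t_1,\dots,t_T$, Hoeffding's inequality therefore gives

$$\Pr\Big[\,\Big|\ln|Z(t)|-\sum_j\mathbb E\,w(t_j)\Big|>0.1\Big]\le2e^{-0.08N}.\tag{3}$$

Except with negligible probability, $|Z(p_1,\dots,p_T)|/R$ thus lies in $[e^{-0.2}/8,\ e^{0.2}/4]$. Averaging over $\omega$ shows that $P_1$ is symmetric and that $\mathbb EP_1^2\ge1/256$ for large $N$.

**The problem $\Pi_2$.** Take $B=256N^3$ copies of $\Pi_1$, with values $Y_1,\dots,Y_B$. Let $M_0=0$ and

$$M_j=\begin{cases}M_{j-1}+Y_j/N&\text{if }|M_{j-1}|\le1-1/N,\\ M_{j-1}&\text{otherwise.}\end{cases}$$

The value of $\Pi_2$ is $P_2=M_B\in[-1,1]$. The sequence $M_j$ is a martingale, and if $|M_B|\le1-1/N$ then it has never stopped. Hence

$$1\ge\mathbb EM_B^2\ge\frac{B}{256N^2}\Pr\big[|P_2|\le1-1/N\big],$$

which gives

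$$\Pr\big[|P_2|\le1-1/N\big]\le1/N.\tag{4}$$

**The problem $\Pi^*$.** Put $r=\log_2N$, $L=r^2$, and $d=\lceil\log_2r\rceil$. Take a complete $L$-ary tree of depth $2d$. It has $V=2^{O(\log^2r)}$ nodes, and $V^d=N^{o(1)}$.

Each node $v$ has its own copy of $\Pi_2$, with value $y_v$, and a uniform sign $\sigma_v$ that is included in the example. We assign a sign $a_v$ to each node and write $z_v=\sigma_va_v$. At an internal node with children $v_1,\dots,v_L$, set

$$U_v=\sum_{j=1}^L2^{-j}z_{v_j},\qquad a_v=\operatorname{sgn}(y_v-U_v).\tag{5}$$

In the *deterministic evaluation*, each leaf has $a_v=\operatorname{sgn}(y_v)$. In the *randomized evaluation*, each leaf instead draws $a_v$ as a label with mean $y_v$. An internal node *flips* if $a_v\ne\operatorname{sgn}(y_v)$.

The label of $\Pi^*$ is $z_{\mathrm{root}}$ in the deterministic evaluation if fewer than $d$ nodes flip in it. Otherwise the label is $1$.

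*Proof of Theorem 8.1, Item 1.* The value $P_1$ needs two iterated products, comparisons, and a shift. The value $P_2$ is found by computing all prefix sums of the $Y_j/N$ and selecting the first one outside $[-1+1/N,\,1-1/N]$, or the last one if there is none.

For the tree, try in parallel all of the at most $V^d$ sets of fewer than $d$ internal nodes. A proposed set of flipping nodes determines every $a_v$, so all equations (5) can be checked in parallel. These equations have a unique solution. Thus at most one set passes, and it gives the label. $\square$

### 8.2 From $\Pi^*$ to $\Pi_1$

**Lemma 8.2.** *For a random key and example, the label of $\Pi^*$ equals $z_{\mathrm{root}}$ in the randomized evaluation, except with negligible probability.*

*Proof.* We first show that in either evaluation, $d$ or more nodes flip with negligible probability.

Fix a set $W$ of $d$ internal nodes. For $v\in W$, call one of its first $r$ children *free* if the subtree of that child contains no node of $W$. Each $v\in W$ has at least $r-d+1$ free children. The subtrees of all free children are pairwise disjoint and avoid $W$. Because of the signs $\sigma$, the values $z$ at the free children are independent uniform signs. They are also independent of $(y_v)_{v\in W}$.

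If $v$ flips, then $|U_v|\ge|y_v|$. So either $|y_v|\le1-1/N$, or $|U_v|>1-2^{-r}$. The second case forces the first $r$ children to have the same value $z$.

Let $E_v$ be the event that $|y_v|\le1-1/N$ or that all free children of $v$ have the same value. These events are independent for $v\in W$. By (4), each has probability at most $1/N+2^{d-r}\le2^{d+1}/N$. A union bound over $W$ gives probability at most $(2^{d+1}V/N)^d$ for $d$ or more flips. This is negligible because $d\to\infty$.

Now suppose that the two evaluations differ at the root. Then they differ at every node of some path from the root to a leaf. At each of the $2d$ internal nodes on this path, one of the evaluations flips. So one of them has at least $d$ flips. If neither has $d$ flips, both roots therefore equal the label of $\Pi^*$. $\square$

**Lemma 8.3.** *For large $N$, a test with advantage at least $N^{-c}$ against $\Pi^*$ on $m\le N^c$ samples can be efficiently converted into a test with advantage at least $N^{-c-4}$ against $\Pi_1$ on $m$ samples.*

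*Proof.* By Lemma 8.2 and a union bound over the samples, we may label the examples by the randomized evaluation at negligible cost.

Order the nodes so that children precede parents. In hybrid $s$, the signs $a_v$ of the first $s$ nodes are uniform and fresh for each example. Hybrid $0$ is the randomized evaluation, and hybrid $V$ is the null experiment.

Let $v$ be the $s$-th node, and consider hybrid $s-1$. If $v$ is a leaf, then $a_v$ has mean $y_v$. If $v$ is internal, then $U_v$ is uniform on the midpoints of $2^L$ equal subintervals of $[-1,1]$, independently of the key and example. So $a_v$ is within distance $2^{-L}$ of a label with mean $y_v$. The children of $v$ are used nowhere else.

Given samples of $\Pi_2$, we may thus use their examples at $v$, use their labels as $a_v$, and generate everything else ourselves. Real samples give hybrid $s-1$, up to negligible distance. Null samples give hybrid $s$. Choosing $s$ uniformly gives advantage at least $N^{-c}/(2V)$ against $\Pi_2$.

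Next, consider the experiments in which examples of $\Pi_2$ are labeled with mean $M_j$. The case $j=B$ is the real experiment, and $j=0$ is the null experiment. Given samples $(x,b)$ of $\Pi_1$, use them as the $j$-th copy and generate the other copies ourselves. In particular, we know $M_{j-1}$.

If the walk has not stopped, draw a label with mean $M_{j-1}+b/N$, which lies in $[-1,1]$. Otherwise draw one with mean $M_{j-1}$. Real samples give experiment $j$, and null samples give experiment $j-1$. Choosing $j$ uniformly loses a factor $B$. Finally, $2VB\le N^4$ for large $N$. $\square$

### 8.3 From $\Pi_1$ to a Learner

Let $D_1$ be the test from Lemma 8.3. Put $\epsilon=1/N$, and let $\beta$ be the largest power of two with $\beta\le N^{-c-4}/(2mT)$. Note that $\beta\le\epsilon/8$.

Fix a learner $A$ for $\Pi$ whose hypotheses $q$ take values in $[-1,1]$. A *corrector* receives $q$ and $m$ fresh samples of the same key, and outputs a function $g$ with values in $[-\frac12,\frac12]$. Its *gain* is $\mathbb E[g(x)(p(k,x)-q(x))]$, which lies in $[-1,1]$.

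**Lemma 8.4.** *Suppose that $A$ has loss greater than $\epsilon$. Then either the corrector $g=-q/2$ has gain at least $\beta$, or the random corrector $g_\xi$ defined below has expected gain at least $\beta$. The string $\xi$ is sampled using at most $T$ runs of $A$ on self-generated keys. Once $\xi$ is fixed, the corrector does not run $A$.*

*Proof.* We abbreviate $p(k,x)$ and $q(x)$ to $p$ and $q$. If $\mathbb Eq^2\ge\mathbb Ep^2-\epsilon/2$, then the gain of $-q/2$ is

$$\tfrac14\big(\mathbb Eq^2-\mathbb Ep^2+\mathbb E(p-q)^2\big)\ge\epsilon/8.$$

So assume that $\mathbb Eq^2<\mathbb Ep^2-\epsilon/2$. Since $\theta^2t^2/2-\theta^4/4\le w(t)\le\theta^2t^2/2$, we have

$$\mathbb E\,w(q)\le\mathbb E\,w(p)-\theta^2\epsilon/8.\tag{6}$$

*Hybrids over the copies.* For $0\le j\le T$, define $H_j$ as follows. Draw a key and $m$ examples of $\Pi_1$. For each $l\le T$, run $A$ on separate samples of $k_l$ to obtain $q_l$. Label each example with mean $\operatorname{clip}(\operatorname{Re}(\omega Z(t))/R)$, where $t_l=p(k_l,x_l)$ for $l\le j$ and $t_l=q_l(x_l)$ for $l>j$. Thus $H_T$ is the real experiment.

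For any one example, the $t_l$ are independent. By (3), (6), and a union bound, in every $H_j$ all $m$ examples satisfy

$$|Z(t)|/R\le e^{0.2}/4<1/3,\tag{7}$$

except with negligible probability. In $H_0$, the bound improves by the factor $e^{-T\theta^2\epsilon/8}=e^{-N^2/8}$. Hence $H_0$ is within negligible distance of the null experiment.

*Embedding the target.* To sample $\xi$, choose $j\in[T]$ uniformly and generate everything in $H_j$ except the $j$-th copy and the labels. Record $j$, the $m$ partial examples, and for each of them the number

$$a=\frac{\omega}{R}\prod_{l\le T,\ l\ne j}(1+\mathrm i\theta t_l).$$

Define a test $\Lambda_\xi$ on $m$ pairs $(x,b)$. It inserts each $x$ into the corresponding partial example, draws a label with mean $\operatorname{clip}(\operatorname{Re}(a(1+\mathrm i\theta b)))$, and runs $D_1$.

Every factor of $Z(t)$ has modulus at least $1$. So (7) gives $|a|<1/3$ for all examples, except with negligible probability. In that case no clipping occurs, and the mean is affine in $b$.

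Real samples of a random key $k$ therefore produce $H_j$, up to negligible distance. If the labels instead have mean $q(x)$, where $q$ was learned by $A$ from separate samples of $k$, they produce $H_{j-1}$, up to negligible distance. Averaged over $\xi$, the acceptance probability of $\Lambda_\xi$ in the first case exceeds that in the second by at least $N^{-c-4}/(2T)\ge m\beta$.

*Hybrids over the samples.* The corrector chooses $s\in[m]$ uniformly. It keeps its first $s-1$ samples, relabels the samples after position $s$ with mean $q$, and fixes the coins of $\Lambda_\xi$. Write $\Lambda(x,b)$ for the result when $(x,b)$ is placed at position $s$. The corrector outputs

$$g_\xi(x)=\tfrac12\big(\Lambda(x,1)-\Lambda(x,-1)\big).$$

Changing the mean of $b$ from $q(x)$ to $p(k,x)$ changes $\mathbb E_b\Lambda(x,b)$ by exactly $g_\xi(x)(p(k,x)-q(x))$. These differences telescope over $s$. So the expected gain is at least $\beta$. $\square$

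*Proof of Theorem 8.1, Item 2.* We build a learner in rounds, before seeing the actual target. We start with the learner that outputs $q=0$, whose loss is at most $1$.

In each round, sample $\lceil N/\beta\rceil$ strings $\xi$ for the current learner. The candidate correctors are $-q/2$ and all the $\pm g_\xi$. Including both signs covers the case in which the given test has negative advantage.

Estimate the gain of every candidate to within $\beta/8$, with failure probability $2^{-N}$ each. This is possible because we can draw our own keys and evaluate $p$. If no estimate reaches $3\beta/8$, stop. Otherwise, take a candidate that reaches it, and extend the learner by the step

$$q\leftarrow\operatorname{clip}\big(q+\tfrac\beta4g\big).$$

The chosen candidate has gain at least $\beta/4$, and clipping cannot increase the loss. The loss therefore falls by at least $\beta^2/8-\beta^2/64>\beta^2/16$. So if all estimates are accurate, the process stops within $16/\beta^2+1$ rounds. We cut it off there in any case.

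Suppose that the loss exceeds $\epsilon$ in some round. By Lemma 8.4, either $-q/2$ has gain at least $\beta$, or each $\xi$ gives a candidate of gain at least $\beta/2$ with probability at least $\beta/2$. The process then continues, except with probability $2^{-\Omega(N)}$. Hence the final learner has loss at most $\epsilon$, except with negligible probability. Its overall loss is at most $2/N$.

It remains to bound the running time. After $u$ rounds, the learner stores at most $u$ strings $\xi$. Its hypothesis is evaluated with at most $2u$ calls to $D_1$, and its values have $O(u\log(1/\beta))$ bits. Training takes $um$ samples and at most $um$ evaluations of hypotheses. The strings $\xi$ are stored rather than resampled, so the learner never calls itself. The total time is $\mathrm{poly}(N)$. $\square$

## 9 Robustness of Learning in Low Depth

Let $S_\lambda\colon\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$, where $\ell=\mathrm{poly}(\lambda)$. A *matrix of $S_\lambda$* is $(S_\lambda(u_i,v_j))_{i,j}$ for independent uniform strings $u_i,v_j$.

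The next lemma is an infinitely-often form of the theorem of [DJK26] for synthesizers. We include a short proof, which combines the tree of [NR99] with a sum of bounded-query constructions in the spirit of [DS15].

**Lemma 9.1.** *Suppose that $S$ is in $\mathsf{NC}^1$ and that there is no infinitely-often PRF in $\mathsf{NC}^1$. Then a polynomial-time test distinguishes a polynomial-size matrix of $S_\lambda$ from a uniform matrix, with absolute advantage $1/\mathrm{poly}(\lambda)$, for all large $\lambda$.*

*Proof.* Define $S'_\lambda((u_1,\dots,u_\ell),(v_1,\dots,v_\ell))=(S_\lambda(u_i,v_j))_{i,j}$. This maps two strings of length $\ell^2$ to one of the same length.

For $1\le e\le\log\log n$, define a keyed function $F_e$ on $n$-bit inputs. Put $\lambda=\lceil n^{1/e}\rceil$ and take a binary tree of depth $e$. Each leaf holds a table of $2^{\lceil\log n\rceil}$ uniform strings of length $\ell^2$. A random affine map over $\mathbb F_2$ sends the input to one table index for each leaf. The tables and this map form the key. Each internal node applies $S'_\lambda$ to its children, and $F_e$ is the first bit at the root.

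The depth of $F_e$ is $O(\log n+e\log\lambda)=O(\log n)$. So $F=\bigoplus_eF_e$, with independent keys, is in $\mathsf{NC}^1$. By assumption, for some $c$, an adversary with at most $n^c$ queries breaks $F$ with absolute advantage $n^{-c}$ for all large $n$. Fix a constant $e$ with $2^e\ge3c+1$. Given $\lambda$, take $n=\lambda^e$.

Associate with each node of the $e$-th tree the table of its values over all choices of indices below it. This table has polynomial size. Replace the tables of the internal nodes by uniform tables one at a time, from the bottom up. Each step replaces a matrix of $S_\lambda$ by a uniform matrix, and the rest of the experiment can be simulated efficiently.

After the last step, $F_e$ is a random function of the hashed input. By pairwise independence, the adversary's view is then within $n^{2c}/n^{2^e}\le n^{-c-1}$ of its view of a random function. There are only constantly many steps, so choosing one at random gives the required test. $\square$

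*Proof of Theorem 2.4.* (1 ⇒ 2) Let $\Pi$ be in $\mathsf{NC}^1$. Use a standard pairing $\lambda=\langle n,a\rangle$ with $\max\{n,a\}\le\lambda\le\mathrm{poly}(n,a)$. Let $N$ be the least power of two that is at least $\max\{\lambda,16\}$, and take $\Pi^*$ from Theorem 8.1.

Let $S_\lambda(u,v)$ be the label, written as a bit, that the key of $\Pi^*$ sampled with coins $u$ assigns to the example sampled with coins $v$. We pad $u$ and $v$ to equal length. By Item 1 of Theorem 8.1, $S$ is in $\mathsf{NC}^1$. Lemma 9.1 therefore gives a test for its matrices.

A hybrid over the rows turns this into a test against $\Pi^*$. The given examples index the columns, and the given labels fill a randomly chosen row. Earlier rows are computed from our own keys, and later rows are uniform. The absolute advantage is $1/\mathrm{poly}(N)$.

Item 2 of Theorem 8.1 now gives a learner with loss at most $2/a$. Take $a=\lceil2/(\epsilon\delta)\rceil$ and apply Markov's inequality.

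(2 ⇒ 3) For a fixed key, the best classifier is $\operatorname{sgn}(p)$. The excess error of $\operatorname{sgn}(q)$ is

$$\mathbb E\big[|p|\cdot\mathbf 1[\operatorname{sgn}(q)\ne\operatorname{sgn}(p)]\big]\le\mathbb E|p-q|\le\sqrt{\mathbb E(p-q)^2}.$$

(3 ⇒ 4) A noiseless problem has optimal error zero, so an agnostic learner is in particular a weak learner.

(4 ⇒ 1) A candidate PRF is a noiseless problem with uniform keys and examples. Run the weak learner, and accept if it predicts the value at a fresh uniform point. For a random function, this happens with probability at most $1/2+\mathrm{poly}(n)2^{-n}$. So the candidate is broken for all large $n$. $\square$

*Proof of Theorem 2.5.* Let $\Pi$ be in $\mathsf{TC}^0$ with uniform examples, and index $\Pi^*$ by $\lambda$ as above. Then $\Pi^*$ also has uniform examples. Taking the coins of its key sampler as the key makes it a candidate weak PRF in $\mathsf{TC}^0$.

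Under Item 1, some polynomial-time test has inverse-polynomial absolute advantage against this candidate for all large $\lambda$. Theorem 8.1 and Markov's inequality give Item 2. The implications 2 ⇒ 3 ⇒ 4 are as before. Finally, a weak learner distinguishes the real experiment from the null experiment by predicting one held-out sample, which proves 4 ⇒ 1. $\square$
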